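\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cT{\mathcal{T}}
\def\P{\mathsf P}
\def\E{\mathsf E}
\def\Tg{\mathsf T}
\def\R{\mathbb{R}}
\def\F{\mathbb F}
\def\ud{\mathrm{d}}
\def\eps{\varepsilon}
\def\one{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Stopper vs.\ singular controller games in open-loop form]{Stopper vs.\ singular controller games in open-loop form:\\ which ones have a stable value?}
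\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a finite-horizon zero-sum game between a singular controller and a stopper has a value when the stopping time is adapted to the underlying filtration but may not depend on the control. Coefficients and payoffs are Lipschitz in space, the dimension is arbitrary and the diffusion may degenerate. Contrary to statements in the literature, the value need not exist: every such diffusion admits smooth bounded payoffs for which the lower value is smaller than the upper one. We then characterise the games whose value exists stably, that is, also for all large constant costs of control and all smooth perturbations of the running payoff that are affine in space. This happens if and only if the payoffs are convex, the drift is affine, and the diffusion coefficient is convex for the pre-order $AA^\top\le BB^\top$ on matrices. Under these conditions we build nearly optimal stopping times from a simulated copy of the state, although the expected payoff need not be convex in the control. The last condition cannot be read off the generator. Thus, of two games with the same variational inequality, one may have a value and the other not.
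\end{abstract}

\maketitle

\section{Introduction}

In a zero-sum game between a singular controller and a stopper, the minimiser shifts a diffusion in $\R^d$ at a cost proportional to the displacement, and the maximiser decides when the game ends. The first question about such a game is whether it has a value. Bovo, De Angelis and Issoglio \cite{BDI} addressed it for non-degenerate diffusions, and Bovo, De Angelis and Palczewski \cite{BDP} for degenerate ones. In both papers the lower and upper values are defined in \emph{open-loop} form: the control and the stopping time range over two fixed sets of objects adapted to a given filtration.

Equality of the two values is asserted, with no convexity assumption, in \cite[Thm.\ 3.3]{BDI} and \cite[Thm.\ 2.3]{BDP}. The stopping times exhibited there are hitting times of the controlled process, so they change with the control (see \cite[Rem.\ 3.4]{BDI}). They show that the stopper secures the upper value by reacting to the state. They do not bound the lower value, in which a single stopping time has to face every control. We show that the equality, as stated, is false. For any Lipschitz drift $b$ and diffusion coefficient $\sigma$, there are smooth, bounded, non-negative payoffs for which the game has no value (Proposition \ref{prop:counter}).

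This does not contradict what \cite{BDI,BDP} say about the upper value, its variational inequality or the feedback stopping rule. Still, the distinction matters. Nearly optimal stopping times that are independent of the control are used in the proofs of \cite[Thm.\ 4.3]{BDP} and \cite[Prop.\ 3.5]{BD}. Moreover, the lower value is what a stopper can guarantee if she observes the exogenous shocks but not her opponent's interventions. The game has a value precisely when she loses nothing by not monitoring him.

Our main result, Theorem \ref{thm:main}, identifies the structure behind this property for games with Lipschitz data. We call the value \emph{stable} if it continues to exist when the cost of control is raised to any constant and a smooth function, affine in space, is added to the running payoff. We prove that a game has a stable value if and only if both payoffs are convex in space, $b$ is affine, and
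\begin{equation}\label{eq:intro}
(\sigma\sigma^\top)\big(\lambda x+(1-\lambda)y\big)\le\big(\lambda\sigma(x)+(1-\lambda)\sigma(y)\big)\big(\lambda\sigma(x)+(1-\lambda)\sigma(y)\big)^\top
\end{equation}
for all $x,y\in\R^d$ and $\lambda\in[0,1]$. No ellipticity is required.

Condition \eqref{eq:intro} allows non-linear coefficients, such as any non-negative convex $\sigma$ in dimension one. The expected payoff then need not be convex in the control, so the existence of the value is not an instance of a convex-concave minimax theorem. The condition also involves $\sigma$ itself, and not only $\sigma\sigma^\top$. Hence the variational inequality of the game cannot decide whether the value exists. The effect can be large. For a Brownian state in dimension $d\ge2$, and a control too expensive ever to be used, a suitable $\sigma$ leaves the stopper with hardly more than she gets from deterministic times (Proposition \ref{prop:blind}).

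For sufficiency, the stopper simulates the equilibrium path of a discrete-time game and stops at a random time determined by that path. We show that she thereby secures the \emph{tangent plane} of the value function at the simulated state, evaluated at the true state. Condition \eqref{eq:intro} is what allows this guarantee to pass through the diffusion. For necessity, we use affine running payoffs to refund the cost of one push and to offer the stopper a menu of affine rewards. The menu confines any single control to a prescribed point, but constrains a pair of controls only on average. Existence of the value then yields a family of Jensen inequalities.

Several ingredients come from elsewhere. Condition \eqref{eq:intro} is a sufficient condition for convex ordering in the work of Jourdain and Pag\`es \cite{JP} and Liu and Pag\`es \cite{LP}, and our Lemma \ref{lem:order} follows their Euler scheme argument. Securing an affine function of an unobserved quantity is a classical device in games with incomplete information \cite{AM}. Playing against a simulated state recalls the control with a guide of Krasovskii and Subbotin \cite{KS}.

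Games between a stopper and a singular controller originate in the one-dimensional studies \cite{HSZ,HY}. Constrained control directions are treated in \cite{BDPc}. For convex one-dimensional games, free boundaries and regularity are obtained in \cite{BD,BM}. With classical controls, general existence results let the stopper react, through non-anticipative strategies \cite{BH}, a weak formulation \cite{NZ} or feedback rules \cite{Per}. A control-independent optimal stopping time is found for one particular game in \cite{Expl}. When both players use classical controls, an example of Buckdahn shows that the open-loop formulation may have no value, see \cite{PZ}. We are not aware of an earlier necessary and sufficient condition of the kind given here.

Section \ref{sec:setting} contains the model and the main statements. In Section \ref{sec:suff} we prove that the value exists under our conditions. In Section \ref{sec:nec} we construct games without a value and complete the proof of Theorem \ref{thm:main}. Section \ref{sec:ext} deals with saddle points, monotone games and the dependence on $\sigma$.

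\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $|y|_\infty=\max_i|y_i|$. For $A,B\in\R^{d\times d'}$, the relation $A\preceq B$ means that $|A^\top p|\le|B^\top p|$ for all $p\in\R^d$. The one-sided derivative of a convex function $\varphi$ at $z$ in the direction $e$ is $\varphi'(z;e)$. If $\varphi$ is differentiable, its tangent at $z$ is
\[
\Tg_z\varphi(y)\coloneqq\varphi(z)+\langle\nabla\varphi(z),y-z\rangle .
\]
A \emph{polyhedral} function is a maximum of finitely many affine functions, called its pieces. Constants denoted by $C$ may change from line to line. Results in \cite{BD,BDI,BDP} are numbered as in the arXiv versions.

\section{Setting and Main Results}\label{sec:setting}

Fix $T\in(0,\infty)$ and integers $d,d'\ge1$. We work on a probability space $(\Omega,\cF,\P)$ with a filtration $\F=(\cF_s)$ satisfying the usual conditions and a $d'$-dimensional $\F$-Brownian motion $W$. For $t\in[0,T]$, let $\cT_t$ be the set of $\F$-stopping times with values in $[0,T-t]$. Let $\cA_t$ be the set of pairs $(n,\nu)$, where $n$ is progressively measurable with values in the unit sphere of $\R^d$, and $\nu$ is adapted, non-decreasing and right-continuous, with $\nu_{0-}=0$ and $\E[\nu_{T-t}^2]<\infty$.

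Given $x\in\R^d$ and $(n,\nu)\in\cA_t$, the state is the solution of
\begin{equation}\label{eq:SDE}
X_s=x+R_s+\xi_s,\qquad R_s\coloneqq\int_0^sb(X_u)\,\ud u+\int_0^s\sigma(X_u)\,\ud W_u,\qquad\xi_s\coloneqq\int_{[0,s]}n_u\,\ud\nu_u .
\end{equation}
The uncontrolled solution started from $y$ is denoted by $Y^y$. The stopper receives $\cJ_{t,x}(n,\nu,\tau)\coloneqq\E[\Pi_\tau]$, where
\[
\Pi_s\coloneqq g(t+s,X_s)+\int_0^sh(t+u,X_u)\,\ud u+\int_{[0,s]}f(t+u)\,\ud\nu_u .
\]
We omit discounting, which can be absorbed into $f,g,h$. Exactly as in \cite{BDI,BDP}, we set
\begin{equation}\label{eq:values}
\underline v(t,x)\coloneqq\adjustlimits\sup_{\tau\in\cT_t}\inf_{(n,\nu)\in\cA_t}\cJ_{t,x}(n,\nu,\tau),\qquad
\overline v(t,x)\coloneqq\adjustlimits\inf_{(n,\nu)\in\cA_t}\sup_{\tau\in\cT_t}\cJ_{t,x}(n,\nu,\tau).
\end{equation}
The game \emph{has a value} if $\underline v=\overline v$ on $[0,T]\times\R^d$. The next two assumptions are in force throughout.

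\begin{assumption}[Dynamics]\label{ass:dyn}
The maps $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d'}$ are Lipschitz.
\end{assumption}

\begin{assumption}[Payoffs]\label{ass:pay}
The maps $f:[0,T]\to(0,\infty)$, $g:[0,T]\times\R^d\to[0,\infty)$ and $h:[0,T]\times\R^d\to\R$ are continuous, and for all $s,t,x,y$:
\begin{itemize}
\item[(i)] $f$ is non-increasing and $|g(t,x)-g(t,y)|\le f(t)|x-y|$;
\item[(ii)] $|h(t,x)-h(t,y)|\le K|x-y|$ for a constant $K$;
\item[(iii)] $|g(t,x)-g(s,x)|\le\varpi(|t-s|)(1+|x|)$ for a non-decreasing $\varpi$ with $\varpi(0+)=0$.
\end{itemize}
\end{assumption}

Condition (i) is taken from \cite[Ass.\ 2.2]{BDP}, whereas (ii) and (iii) are additional. On the other hand we allow linear growth and either sign for $h$. Taking $\tau=0$ and $\nu=0$ shows that $0\le\underline v\le\overline v<\infty$. The middle inequality can be strict, whatever the dynamics.

\begin{proposition}\label{prop:counter}
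For any $b$ and $\sigma$ there are smooth, bounded, non-negative functions $g=g(t)$ and $h=h(x)$ such that the game with $f\equiv1$ has no value.
\end{proposition}

For $b=0$ and $\sigma$ equal to the identity, the data in the proof meet all the hypotheses of \cite[Thm.\ 3.3]{BDI} and of \cite[Thm.\ 2.3]{BDP}.

\begin{definition}\label{def:stable}
A \emph{tilt} of the game is a game with the same $b,\sigma,g$, a constant cost $F\ge f(0)$, and a running payoff
\[
h(t,x)+\langle\alpha(t),x\rangle+\beta(t),
\]
where $\alpha$ and $\beta$ are smooth on $[0,T]$. The game has a \emph{stable value} if the game and all its tilts have a value.
\end{definition}

We say that $\sigma$ is \emph{$\preceq$-convex} if \eqref{eq:intro} holds, that is,
\[
\sigma\big(\lambda x+(1-\lambda)y\big)\preceq\lambda\sigma(x)+(1-\lambda)\sigma(y),\qquad x,y\in\R^d,\ \lambda\in[0,1].
\]

\begin{theorem}\label{thm:main}
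Under Assumptions \ref{ass:dyn} and \ref{ass:pay}, the game has a stable value if and only if the following three conditions hold:
\begin{itemize}
\item[(a)] $g(t,\cdot)$ and $h(t,\cdot)$ are convex for every $t\in[0,T]$;
\item[(b)] $b$ is affine;
\item[(c)] $\sigma$ is $\preceq$-convex.
\end{itemize}
\end{theorem}

Thus (a)--(c) describe the largest class of games which is closed under tilts and in which the value always exists. An individual game outside this class may still have a value.

Examples of $\preceq$-convex coefficients are affine maps, diagonal matrices with non-negative convex entries, and constant matrices multiplied by a non-negative convex function. If $d=d'=1$ and $\sigma\ge0$, then (c) is ordinary convexity.

\begin{corollary}\label{cor:dyn}
Fix $b$ and $\sigma$. All games with convex payoffs satisfying Assumption \ref{ass:pay} have a value if and only if {\rm(b)} and {\rm(c)} hold. Otherwise the value already fails for some game with $f$ constant, $g=0$ and $h$ affine in space. If $|\sigma(x)|=o(|x|)$ at infinity, then {\rm(c)} holds only for constant $\sigma$.
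\end{corollary}

For instance, take $d=1$, $d'=2$ and $b=0$. With $\sigma=(1,0)$ and with $\sigma(x)=(\cos x,\sin x)$, the uncontrolled state is a Brownian motion. In the first case every convex game has a value, and in the second some do not.

We close the section with first-moment estimates. They need none of the structural conditions on $\sigma$ used in \cite[Lem.\ 4.2]{BDP}. Since the initial time can be shifted, we take $t=0$ in the sequel unless stated otherwise, and write $\cJ=\cJ_{0,x}$.

\begin{lemma}\label{lem:est}
There is $C$, depending only on $b,\sigma,T$, such that for every control and all $0\le s\le u\le T$:
\begin{itemize}
\item[(i)] if $A\in\cF_s$ and $Y$ solves the uncontrolled equation on $[s,u]$ with $Y_s\in L^2(\cF_s)$, then
\[
\E\Big[\one_A\sup_{[s,u]}|X-Y|\Big]\le C\,\E\big[\one_A(|X_s-Y_s|+\nu_u-\nu_s)\big];
\]
\item[(ii)] $\E[\sup_{[0,u]}|X|]\le C(1+|x|+\E[\nu_u])$;
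\item[(iii)] $\E|R_{\tau'}-R_\tau|\le C\sqrt\eps\,(1+|x|+\E[\nu_u])$ for stopping times $\tau\le\tau'\le(\tau+\eps)\wedge u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau\le\tau'\le(\tau+\eps)\wedge T$ and $A\in\cF_\tau$. For adapted c\`adl\`ag processes $\mu$ and $\Sigma$, the Burkholder--Davis--Gundy inequality with exponent one gives
\begin{equation}\label{eq:BDG}
\E\Big[\one_A\sup_{s\in[\tau,\tau']}\Big|\int_\tau^s\mu_r\,\ud r+\int_\tau^s\Sigma_r\,\ud W_r\Big|\Big]\le C\sqrt\eps\,\E\Big[\one_A\sup_{[\tau,\tau']}(|\mu|+|\Sigma|)\Big].
\end{equation}
The left-hand side $D$ of (i) is finite, because $\nu_T\in L^2$. By \eqref{eq:BDG},
\[
D\le\E\big[\one_A(|X_s-Y_s|+\nu_u-\nu_s)\big]+C\sqrt{u-s}\,D .
\]
This proves (i) on intervals of a fixed small length, and then on all intervals by iteration. Taking $Y=Y^x$ gives (ii). Finally, (iii) follows from (ii) and \eqref{eq:BDG}.
\end{proof}

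Two consequences will be used repeatedly. Since $|X_u-X_s|\le|R_u-R_s|+\nu_u-\nu_s$, Assumption \ref{ass:pay} gives, pathwise,
\begin{equation}\label{eq:delay}
\Pi_u\ge\Pi_s-f(0)|R_u-R_s|-\big(\varpi(u-s)+C(u-s)\big)\Big(1+\sup_{[0,u]}|X|\Big),\qquad s\le u .
\end{equation}
Since $g\ge0$, Lemma \ref{lem:est}(ii) gives
\begin{equation}\label{eq:effort}
f(T)\E[\nu_s]\le\E[\Pi_s]+C\int_0^s\big(1+|x|+\E[\nu_u]\big)\ud u .
\end{equation}

\section{Approximating games and existence of the value}\label{sec:suff}

Conditions (a)--(c) of Theorem \ref{thm:main} hold in this section.

\subsection{A convexity property of the flow}
The first lemma compares the solution started from an average with the average of two solutions driven by the same noise.

\begin{lemma}\label{lem:order}
Let $y_0=\lambda_1y_1+\lambda_2y_2$ be a convex combination. For every convex Lipschitz function $\varphi$ and every $s\in[0,T]$,
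\begin{equation}\label{eq:order}
\E\big[\varphi(Y^{y_0}_s)\big]\le\E\big[\varphi(\lambda_1Y^{y_1}_s+\lambda_2Y^{y_2}_s)\big].
\end{equation}
In particular, $y\mapsto\E[\varphi(Y^y_s)]$ is convex.
\end{lemma}

\begin{proof}
Let $\delta=s/N$, $\cE(y)=y+\delta b(y)+\sigma(y)W_\delta$ and $Q\varphi(y)=\E[\varphi(\cE(y))]$. By (b), the Gaussian vectors $\cE(y_0)$ and $\lambda_1\cE(y_1)+\lambda_2\cE(y_2)$ have the same mean. By (c), the second has the larger covariance. So it is distributed as the first plus an independent centred Gaussian vector, and Jensen's inequality gives
\begin{equation}\label{eq:euler}
Q\varphi(y_0)\le\E\big[\varphi(\lambda_1\cE(y_1)+\lambda_2\cE(y_2))\big]\le\lambda_1Q\varphi(y_1)+\lambda_2Q\varphi(y_2).
\end{equation}
Thus $Q$ preserves the class of convex Lipschitz functions. Let $\bar Y_k$ be the weighted average, after $k$ steps, of the Euler schemes started from $y_1$ and $y_2$. The first inequality in \eqref{eq:euler}, applied conditionally, shows that $k\mapsto\E[Q^{N-k}\varphi(\bar Y_k)]$ is non-decreasing. Hence $Q^N\varphi(y_0)\le\E[\varphi(\bar Y_N)]$. The Euler schemes converge in $L^2$ as $N\to\infty$, which gives \eqref{eq:order}.
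\end{proof}

\subsection{The discrete-time game}
For $N\ge2$ put
\[
\delta=T/N,\qquad\eps=\delta/N^2,\qquad t_k=k\delta,\qquad s_k=(t_k+\eps)\wedge T,
\]
so that $N\sqrt\eps=\sqrt\delta$. The stopper will use the short interval $[t_k,s_k]$ to toss a coin. Let $g_k=g(t_k,\cdot)$, and let $\gamma_k(z)=f(t_k)(\eps+|z|^2)^{1/2}$ be a smoothed cost of control. Starting from $c_N\coloneqq g_N$, we define backwards
\begin{align*}
v_k(x)&\coloneqq\min_{z\in\R^d}\big\{\gamma_k(z-x)+w_k(z)\big\},\qquad w_k\coloneqq\max\{g_k,c_k\},&&k\le N,\\
c_k(y)&\coloneqq H_k(y)+\E\big[v_{k+1}(Y^y_{\delta-\eps})\big],\qquad H_k(y)\coloneqq\E\int_0^{\delta-\eps}h(s_k+s,Y^y_s)\,\ud s,&&k<N .
\end{align*}
For $k<N$ we also need the function of two starting points
\[
G_k(z,y)\coloneqq H_k(y)+\E\big[\Tg_{Y^z_{\delta-\eps}}v_{k+1}(Y^y_{\delta-\eps})\big].
\]

\begin{lemma}\label{lem:onestep}
The functions $c_k$ are convex, and Lipschitz uniformly in $k$ and $N$. Each $v_k$ is non-negative, convex and $C^1$, with $|\nabla v_k|\le f(t_k)$. The minimiser $Z_k(x)$ in its definition is unique, continuous and of linear growth. For $k<N$ there is a Borel function $q_k:\R^d\to[0,1]$ such that
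\begin{equation}\label{eq:onestep}
\Tg_xv_k(y)\le f(0)\sqrt\eps+q_k(x)g_k(y)+\big(1-q_k(x)\big)G_k\big(Z_k(x),y\big),\qquad x,y\in\R^d .
\end{equation}
Moreover, $\Tg_xv_N(y)\le f(0)\sqrt\eps+g_N(y)$.
\end{lemma}

\begin{proof}
We argue by backward induction. Given the properties of $v_{k+1}$, those of $c_k$ follow from Lemmas \ref{lem:order} and \ref{lem:est}(i). The function $H_k$ is convex for the same reason.

Since $w_k\ge0$ is convex and $\gamma_k$ is strictly convex and coercive, $v_k$ is convex and the minimiser $z=Z_k(x)$ exists and is unique. The smooth function $x'\mapsto\gamma_k(z-x')+w_k(z)$ touches $v_k$ from above at $x$. Hence $v_k$ is differentiable, thus $C^1$, and
\[
p\coloneqq\nabla v_k(x)=-\nabla\gamma_k(z-x)\in\partial w_k(z).
\]
The inclusion is the first-order condition for $z$. This gives $|p|\le f(t_k)$, and also the continuity of $Z_k$, because $\nabla\gamma_k$ has a continuous inverse. Linear growth follows from $f(t_k)|z-x|\le v_k(x)$. By convexity of $\gamma_k$ we have $\gamma_k(z-x)+\langle p,z-x\rangle\le\gamma_k(0)$, so
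\begin{equation}\label{eq:tan1}
\Tg_xv_k(y)\le f(0)\sqrt\eps+w_k(z)+\langle p,y-z\rangle .
\end{equation}
For $k=N$ this proves the last claim.

Let $k<N$. By the formula for the subdifferential of a maximum, there is $q\in[0,1]$ such that
\begin{equation}\label{eq:q}
w_k(z)+\langle p,y'-z\rangle\le q\,g_k(y')+(1-q)c_k(y')\qquad\text{for all }y'\in\R^d .
\end{equation}
The pairs $(x,q)$ satisfying \eqref{eq:q} form a closed set. So the smallest such $q$ is a lower semicontinuous function $q_k(x)$. Equality holds in \eqref{eq:q} at $y'=z$. Differentiating there in the direction $y-z$, and using the convexity of $g_k$, we get
\begin{equation}\label{eq:tan2}
w_k(z)+\langle p,y-z\rangle\le q\,g_k(y)+(1-q)\big(c_k(z)+c_k'(z;y-z)\big).
\end{equation}
Next, with all processes evaluated at time $\delta-\eps$, Lemma \ref{lem:order} gives
\[
\E\big[v_{k+1}(Y^{z+\lambda(y-z)})\big]\le\E\big[v_{k+1}\big(Y^z+\lambda(Y^y-Y^z)\big)\big],\qquad\lambda\in[0,1],
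\]
with equality at $\lambda=0$. We compare the right derivatives at $\lambda=0$ and add the inequality $H_k(z)+H_k'(z;y-z)\le H_k(y)$. The result is $c_k(z)+c_k'(z;y-z)\le G_k(z,y)$. Together with \eqref{eq:tan1} and \eqref{eq:tan2}, this is \eqref{eq:onestep}.
\end{proof}

In \eqref{eq:onestep}, the weight $q_k(x)$ and the point $Z_k(x)$ do not depend on $y$. This allows the stopper to act without knowing the true state.

\subsection{Strategies for the two players}
Fix the initial point $x$. From now on constants may depend on $x$ and on the data, but not on $N$ or on the control.

We define a simulated state by $\hat X_0=x$, and let $\hat X_{k+1}$ be the value at time $t_{k+1}$ of the uncontrolled solution started at time $s_k$ from $Z_k(\hat X_k)$. Let $\Phi$ be the standard normal distribution function. For $k<N$, the variable $U_k=\Phi((W^1_{s_k}-W^1_{t_k})/\sqrt\eps)$ is uniform on $[0,1]$ and independent of $\cF_{t_k}$. Set
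\[
\iota\coloneqq\min\{k<N:U_k\le q_k(\hat X_k)\}\wedge N,\qquad\tau_N\coloneqq s_\iota .
\]
Then $\tau_N\in\cT_0$, and $\tau_N$ is a functional of $W$ alone.

\begin{proposition}\label{prop:stopper}
For every $(n,\nu)\in\cA_0$,
\[
\cJ(n,\nu,\tau_N)\ge v_0(x)-C\big(\sqrt\delta+\varpi(\delta)\big)\big(1+\E[\nu_{\tau_N}]\big).
\]
\end{proposition}

\begin{proof}
We may assume that $\nu$ is constant after $\tau_N$. Put
\[
m=1+\E[\nu_T],\quad\Delta_k=\nu_{t_{k+1}}-\nu_{t_k},\quad I_k=\Pi_{t_k}-g_k(X_{t_k}),\quad\Lambda_k=\Tg_{\hat X_k}v_k(X_{t_k}).
\]
Fix $k<N$. The variables $\hat X_k$, $X_{t_k}$ and $\one_{\{\iota\ge k\}}$ are $\cF_{t_k}$-measurable, hence independent of $U_k$. So \eqref{eq:onestep} gives
\begin{equation}\label{eq:st1}
\E[\one_{\{\iota\ge k\}}\Lambda_k]\le f(0)\sqrt\eps+\E\big[\one_{\{\iota=k\}}g_k(X_{t_k})\big]+\E\big[\one_{\{\iota>k\}}G_k(Z_k(\hat X_k),X_{t_k})\big].
\end{equation}
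Let $Y$ be the uncontrolled solution started at time $s_k$ from $X_{t_k}$. Since $\{\iota>k\}\in\cF_{s_k}$, the last term in \eqref{eq:st1} equals
\begin{equation}\label{eq:st2}
\E\Big[\one_{\{\iota>k\}}\Big(\int_{s_k}^{t_{k+1}}h(s,Y_s)\,\ud s+\Tg_{\hat X_{k+1}}v_{k+1}(Y_{t_{k+1}})\Big)\Big].
\end{equation}

We now replace $Y$ by $X$. By Lemma \ref{lem:est}(i) and (iii),
\[
\E\Big[\sup_{[s_k,t_{k+1}]}|X-Y|\Big]\le C\big(\sqrt\eps\,m+\E[\Delta_k]\big).
\]
Moreover, $X_{t_{k+1}}-Y_{t_{k+1}}=\xi_{t_{k+1}}-\xi_{t_k}+e_k$, where
\[
e_k=R_{s_k}-R_{t_k}+\int_{s_k}^{t_{k+1}}\big(b(X_s)-b(Y_s)\big)\ud s+\int_{s_k}^{t_{k+1}}\big(\sigma(X_s)-\sigma(Y_s)\big)\ud W_s .
\]
By \eqref{eq:BDG}, $\E|e_k|\le C(\sqrt\eps\,m+\sqrt\delta\,\E[\Delta_k])$. Since $|\nabla v_{k+1}|\le f(t_{k+1})$ and $f$ is non-increasing,
\[
\Tg_{\hat X_{k+1}}v_{k+1}(Y_{t_{k+1}})\le\Lambda_{k+1}+\int_{(t_k,t_{k+1}]}f(s)\,\ud\nu_s+f(0)|e_k| .
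\]
Using also the Lipschitz continuity and linear growth of $h$, we find that \eqref{eq:st2} is at most
\[
\E\big[\one_{\{\iota>k\}}(I_{k+1}-I_k+\Lambda_{k+1})\big]+C\big(\sqrt\eps\,m+\sqrt\delta\,\E[\Delta_k]\big).
\]

We insert this bound into \eqref{eq:st1} and sum over $k<N$. At the two ends we use $I_0+\Lambda_0\ge v_0(x)$, which holds because $|\nabla v_0|\le f(0)$, and $\Lambda_N\le f(0)\sqrt\eps+g_N(X_T)$. Since $N\sqrt\eps=\sqrt\delta$, we obtain
\[
v_0(x)\le\E[\Pi_{t_\iota}]+C\sqrt\delta\,m .
\]
It remains to apply \eqref{eq:delay} between $t_\iota$ and $\tau_N$, noting that
\[
\E|R_{\tau_N}-R_{t_\iota}|\le\sum_{k<N}\E|R_{s_k}-R_{t_k}|\le C\sqrt\delta\,m .\qedhere
\]
\end{proof}

In the next statement we write $v_0^N$ to display the dependence on $N$.

\begin{proposition}\label{prop:controller}
We have $\overline v(0,x)\le\liminf_{N\to\infty}v_0^N(x)$.
\end{proposition}

\begin{proof}
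Let the controller act only at the times $t_k$, moving the state from $X_{t_k-}$ to $Z_k(X_{t_k-})$. This control is admissible, because each $Z_k$ has linear growth. Define
\[
S_k=\int_0^{t_k}h(s,X_s)\,\ud s+\int_{[0,t_k)}f(s)\,\ud\nu_s+v_k(X_{t_k-}).
\]
Then $S_0=v_0(x)$, and $v_k(X_{t_k-})\ge f(t_k)(\nu_{t_k}-\nu_{t_k-})+w_k(X_{t_k})$. From $w_k\ge g_k$ we get $S_k\ge\Pi_{t_k}$. From $w_k\ge c_k$, the Lipschitz continuity of $c_k$ and the Markov property at $s_k$, we get
\[
S_k\ge\E[S_{k+1}-r_k\,|\,\cF_{t_k}],\qquad r_k\coloneqq C|R_{s_k}-R_{t_k}|+\int_{t_k}^{s_k}|h(s,X_s)|\,\ud s .
\]
By optional sampling and Lemma \ref{lem:est}, every stopping time $\tau$ with values in $\{t_0,\dots,t_j\}$ satisfies
\begin{equation}\label{eq:grid}
\E[\Pi_\tau]\le v_0(x)+\sum_{k<j}\E[r_k]\le v_0(x)+C\sqrt\delta\,\big(1+\E[\nu_{t_j}]\big).
\end{equation}
We take $\tau=t_j$ and use \eqref{eq:effort}. Since $\nu$ is constant between grid points, Gronwall's lemma gives $\E[\nu_T]\le C(1+v_0(x))$ for large $N$. Finally, we round an arbitrary $\tau\in\cT_0$ up to the grid. By \eqref{eq:delay}, Lemma \ref{lem:est} and \eqref{eq:grid},
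\[
\overline v(0,x)\le\sup_{\tau\in\cT_0}\E[\Pi_\tau]\le v_0(x)+C\big(\sqrt\delta+\varpi(\delta)\big)\big(1+v_0(x)\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:suff}
Under conditions {\rm(a)--(c)}, the game has a value.
\end{theorem}

\begin{proof}
For $\kappa\in(0,\frac12)$, consider the data $((1-\kappa)f,(1-\kappa)g,h)$, with payoff $\cJ^\kappa$ and upper value $\overline v^\kappa$. They satisfy Assumption \ref{ass:pay} and (a). Since $g\ge0$,
\[
\cJ(n,\nu,\tau)\ge\cJ^\kappa(n,\nu,\tau)+\kappa f(T)\E[\nu_\tau].
\]
We apply Proposition \ref{prop:stopper} to these data. For large $N$, the term $\kappa f(T)\E[\nu_{\tau_N}]$ absorbs the part of the error that depends on the control. By Proposition \ref{prop:controller}, it follows that $\underline v(0,x)\ge\overline v^\kappa(0,x)$.

Since $\overline v^\kappa\le\overline v$, the infimum defining $\overline v^\kappa(0,x)$ may be restricted to controls with $\sup_\tau\cJ^\kappa\le\overline v(0,x)+1$. For those, \eqref{eq:effort} and Gronwall's lemma bound $\E[\nu_T]$ uniformly in $\kappa$. So $\cJ\le\cJ^\kappa+C\kappa$ by Lemma \ref{lem:est}(ii). Hence $\overline v(0,x)\le\underline v(0,x)+C\kappa$, and we let $\kappa\to0$.
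\end{proof}

\section{Games without a value}\label{sec:nec}

We no longer assume (a)--(c). All our bounds on the lower value rest on one observation. For finitely many controls and weights $\lambda_i\ge0$ adding up to one,
\begin{equation}\label{eq:average}
\underline v(t,x)\le\sup_{\tau\in\cT_t}\sum_i\lambda_i\cJ_{t,x}(n^i,\nu^i,\tau).
\end{equation}

\subsection{An example}

\begin{proof}[\bf Proof of Proposition \ref{prop:counter}]
Let $H:\R^d\to[0,2]$ be smooth, with $H=2$ on $\{|y|\le1\}$ and $H=0$ on $\{|y|\ge\frac32\}$. For $\eps\in(0,T)$ take $g(t)=(T-t)/\eps$ and $h=H/\eps$. Starting from $(T-\eps,0)$, the expected payoff is
\[
1+\E\Big[\frac1\eps\int_0^\tau\big(H(X_s)-1\big)\ud s+\nu_\tau\Big].
\]
Given a control, let $\tau=\inf\{s\ge0:|X_s|\ge1\}\wedge\eps$. The expression in brackets equals $\tau/\eps+\nu_\tau$, and $\nu_\tau\ge1-|R_\tau|$ on $\{\tau<\eps\}$. The coefficients are bounded before $\tau$, so $\E|R_\tau|\le C\sqrt\eps$ uniformly in the control. Hence $\overline v(T-\eps,0)\ge2-C\sqrt\eps$.

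Now apply \eqref{eq:average}, with equal weights, to the null control and to a single initial jump to a point $y$ with $|y|=\frac32$. Since $H\le2$ and $H(y)=0$,
\[
\underline v(T-\eps,0)\le1+\tfrac34+\tfrac12\E\Big[\sup_{s\le\eps}H(Y^y_s)\Big]\le\tfrac74+C\sqrt\eps .
\]
The two values differ when $\eps$ is small.
\end{proof}

\subsection{Jensen inequalities from tilted games}
Fix $t\in[0,T)$, $u\in(0,T-t)$ and a convex combination $y_0=\lambda_1y_1+\lambda_2y_2$ with $y_1\ne y_2$. We write
\[
Y^i=Y^{y_i},\qquad\bar Y=\lambda_1Y^1+\lambda_2Y^2,\qquad H^i=\int_0^uh(t+s,Y^i_s)\,\ud s,\qquad i=0,1,2 .
\]

\begin{proposition}\label{prop:jensen}
Suppose that every tilt of the game has a value. Then, for every polyhedral function $\psi$,
\begin{equation}\tag{I}\label{eq:I}
\E\big[H^0+g(t+u,Y^0_u)+\psi(Y^0_u)\big]\le\E\Big[\sum_{i=1,2}\lambda_i\big(H^i+g(t+u,Y^i_u)\big)+\psi(\bar Y_u)\Big].
\end{equation}
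Moreover,
\begin{equation}\tag{II}\label{eq:II}
\E[H^0]\le\E[\lambda_1H^1+\lambda_2H^2].
\end{equation}
\end{proposition}

\begin{proof}
We shift time so that $t=0$ and treat both inequalities together. Let $\zeta^0$ and $\bar\zeta$ be the random variables under the expectation on the left and on the right, and let $V^0$ and $\bar V$ be their means. Suppose that $V^0>\bar V$. We shall construct a tilt with no value at $(0,y_1)$.

Both variables are functionals of $W$, so
\begin{equation}\label{eq:germ}
\E[\zeta^0|\cF_s]\to V^0\quad\text{and}\quad\E[\bar\zeta|\cF_s]\to\bar V\quad\text{in }L^1\text{ as }s\downarrow0 .
\end{equation}
The tilt depends on positive parameters $\rho,M,F,L,\kappa,\eps$, chosen in this order. Of these, $M,F,L$ are large and $\rho,\kappa,\eps<1$ are small. Put $e=(y_2-y_1)/|y_2-y_1|$.

\smallskip\noindent\emph{Step 1: the tilt.}
Define the polyhedral function
\[
\psi_1(y)=\bar V-\sum_{i=1,2}\lambda_ig(0,y_i)+M|y-y_0|_\infty,
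\]
with $M$ so large that
\begin{equation}\label{eq:pin}
g(0,y)+\psi_1(y)\ge V^0\qquad\text{whenever }|y-y_0|>\rho .
\end{equation}
In case \eqref{eq:I} let $\psi_2=\psi$. In case \eqref{eq:II} let $\psi_2(y)=\sqrt d\,f(0)|y-Le|_\infty-g(u,Le)$, so that $g(u,\cdot)+\psi_2\ge0$, with equality at $Le$. The gradients of the pieces of $\psi_1$ and $\psi_2$ are bounded by a constant $M'$ that does not depend on $F,L,\kappa,\eps$.

Let $4\eps<u$ and $u+2\eps<T$. The \emph{refund windows} are $[0,\eps]$ and, in case \eqref{eq:II} only, $(u-\eps,u+\eps]$. The first and second \emph{menu windows} are $(\eps,2\eps]$ and $(u+\eps,u+2\eps]$. Choose a smooth function $\ell(s,y)=\langle P(s),y\rangle+a(s)$ with the following properties:
\begin{itemize}
\item on the refund windows, $\ell(s,y)=\chi(s)(F-\kappa)\langle e,y\rangle-1/\eps$, where $0\le\chi\le1$, with $\chi=1$ near $s=0$ and, in case \eqref{eq:II}, at $s=u$;
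\item on the $j$-th menu window, $\ell(s,\cdot)$ is always a convex combination of the constant $-1/\eps$ and a piece of $\psi_j$, and it equals each piece at some instant;
\item at all other times, $\ell=-1/\eps$.
\end{itemize}
Consider the tilt with cost $F$ and running payoff $h+\partial_s\ell$, started from $y_1$. Before the initial time we extend $\partial_s\ell$ by zero. By It\^o's formula, the expected payoff of the tilt plus the constant $\ell(0,y_1)$ equals
\begin{equation}\label{eq:tilted}
\begin{aligned}
\tilde\cJ(n,\nu,\tau)=\E\Big[(g+\ell)(\tau,X_\tau)&+\int_0^\tau\big(h(s,X_s)-\langle P(s),b(X_s)\rangle\big)\ud s\\
&+\int_{[0,\tau]}\big(F-\langle P(s),n_s\rangle\big)\ud\nu_s\Big].
\end{aligned}
\end{equation}
We call the last integral the \emph{net cost}. For $F\ge M'+1$, its integrand is at least $\kappa$ at all times, and at least $F-M'$ outside the refund windows. Note also that $P$ vanishes outside a set of length $5\eps$. Below, $o(1)$ refers to $\eps\to0$ with the other parameters fixed, and is uniform in the players' choices.

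\smallskip\noindent\emph{Step 2: the upper value.}
Take any control, and let $A=\{|X_\eps-y_0|\le\rho\}$. Put $(\theta,j)=(\eps,1)$ on $A^c$ and $(\theta,j)=(u+\eps,2)$ on $A$. At time $\theta$ the stopper selects the first piece of $\psi_j$ that is maximal at $X_\theta$. She stops at an instant $\tau\in(\theta,\theta+\eps]$ at which $\ell$ equals that piece. We may assume that $\nu$ is constant after $\tau$.

Let $m=1+\E[\nu_T]$, and let $\nu'$ be the mass of $\ud\nu$ outside the refund windows. We write $C_0$ for constants that depend only on the original data and on $\psi$, and $C_1$ for constants that may also depend on $M'$.

Since $|X_\tau-X_\theta|\le\nu'+|R_\tau-R_\theta|$, Lemma \ref{lem:est}, Assumption \ref{ass:pay}(iii) and \eqref{eq:pin} give
\[
\E\big[(g+\ell)(\tau,X_\tau)\big]\ge\P(A^c)V^0+\E\big[\one_A\big(g(u,X_{u+\eps})+\psi_2(X_{u+\eps})\big)\big]-C_1\E[\nu']-o(1)m .
\]
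Let $u'=u+\eps$ in case \eqref{eq:I} and $u'=u-\eps$ in case \eqref{eq:II}. The interval $(\eps,u']$ meets no refund window, so Lemma \ref{lem:est}(i) gives
\[
\E\Big[\one_A\sup_{[\eps,u']}|X-Y^0|\Big]\le C_0\big(\rho+\E[\nu']\big)+o(1).
\]
On $A$ we use this bound to replace $X$ by $Y^0$ in the running payoff. In case \eqref{eq:I} we do the same in the terminal term. In case \eqref{eq:II} the terminal term is non-negative and we drop it. The integral of $h$ over the remaining short intervals, and the integral of $\langle P,b\rangle$, contribute $o(1)m$ by Lemma \ref{lem:est}(ii). The net cost is at least $\kappa\nu_T+(F-M'-1)\nu'$. Altogether,
\[
\tilde\cJ(n,\nu,\tau)\ge\P(A^c)V^0+\E[\one_A\zeta^0]-C_0\rho+(F-C_1)\E[\nu']+\kappa\E[\nu_T]-o(1)m .
\]
We now fix $F\ge\max\{C_1,M'+1\}$, large enough to be allowed in Definition \ref{def:stable}. Since $A\in\cF_\eps$, \eqref{eq:germ} gives $\E[\one_A\zeta^0]\ge\P(A)V^0-o(1)$. For small $\eps$, the term $\kappa\E[\nu_T]$ absorbs $o(1)\E[\nu_T]$. Thus, for any $L$ and $\kappa$,
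\begin{equation}\label{eq:upper}
\adjustlimits\inf_{(n,\nu)}\sup_\tau\tilde\cJ(n,\nu,\tau)\ge V^0-C_0\rho-o(1).
\end{equation}

\smallskip\noindent\emph{Step 3: the lower value.}
For $i=1,2$, let $(n^i,\nu^i)$ move the state to $y_i$ at time $0$ and, in case \eqref{eq:II}, to $Le$ at time $u$. The resulting processes $X^i$ do not depend on $\eps$. The first jump is parallel to $e$, so its net cost is at most $\kappa|y_2-y_1|$. The net cost of the second is
\[
F\big(|Le-Y^i_u|-\langle e,Le-Y^i_u\rangle\big)+\kappa\langle e,Le-Y^i_u\rangle .
\]
The first term is at most $2F|Y^i_u|$ and tends to zero as $L\to\infty$. We can therefore fix $L$, and then $\kappa$, so that the expected total net cost of each control is at most $\rho$.

Put $\bar X=\lambda_1X^1+\lambda_2X^2$. Because $\ell$ is affine in space, \eqref{eq:tilted} gives
\[
\sum_i\lambda_i\tilde\cJ(n^i,\nu^i,\tau)\le\E[\bar\Pi_\tau]+\rho+o(1),
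\]
where
\[
\bar\Pi_s\coloneqq\sum_i\lambda_i\Big(g(s,X^i_s)+\int_0^sh(r,X^i_r)\,\ud r\Big)+\ell(s,\bar X_s).
\]
Outside the menu windows we have $\ell(s,y)\le F|y|-1/\eps$. On the $j$-th menu window we have $\ell\le\max\{\psi_j,-1/\eps\}$. If $\ell$ is replaced by $\psi_1$, the expression for $\bar\Pi_0$ equals $\bar V$, because $\bar X_0=y_0$. If $\ell$ is replaced by $\psi_2$, the expression for $\bar\Pi_u$ equals $\bar\zeta$. By right-continuity of the paths at $0$ and $u$, and dominated convergence,
\[
\E\Big[\sup_{s\le2\eps}(\bar\Pi_s-\bar V)^++\sup_{s>2\eps}(\bar\Pi_s-\bar\zeta)^+\Big]=o(1).
\]
Hence, for every stopping time $\tau$,
\[
\E[\bar\Pi_\tau]\le\E\big[\one_{\{\tau\le2\eps\}}\bar V+\one_{\{\tau>2\eps\}}\E[\bar\zeta|\cF_{2\eps}]\big]+o(1)\le\bar V+o(1),
\]
where we used \eqref{eq:germ}. By \eqref{eq:average},
\begin{equation}\label{eq:lower}
\adjustlimits\sup_\tau\inf_{(n,\nu)}\tilde\cJ(n,\nu,\tau)\le\bar V+\rho+o(1).
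\end{equation}

The constant $C_0$ depends on none of the parameters. So we may choose $\rho$ at the outset with $(C_0+1)\rho<V^0-\bar V$. Then \eqref{eq:upper} and \eqref{eq:lower} show that the tilt has no value for small $\eps$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Assumption \ref{ass:pay} and conditions (a)--(c) pass to every tilt. So Theorem \ref{thm:suff} proves sufficiency.

Conversely, suppose that the value is stable, so that Proposition \ref{prop:jensen} applies. Letting $u\to0$ in \eqref{eq:I} with $\psi=0$ shows that $g(t,\cdot)$ is convex. Dividing \eqref{eq:II} by $u$ and letting $u\to0$ shows that $h(t,\cdot)$ is convex. This proves (a) for $t<T$, and for $t=T$ by continuity.

Next, replace $\psi$ by $k\psi$ in \eqref{eq:I}, divide by $k$ and let $k\to\infty$. We get
\begin{equation}\label{eq:cx}
\E[\psi(Y^0_u)]\le\E[\psi(\bar Y_u)].
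\end{equation}
Linear functions $\psi$ give $\E[Y^0_u]=\E[\bar Y_u]$. Differentiating at $u=0$ yields $b(y_0)=\lambda_1b(y_1)+\lambda_2b(y_2)$, which is (b). By monotone convergence, \eqref{eq:cx} also holds for $\psi(y)=\langle p,y-y_0\rangle^2$, with any $p\in\R^d$. Dividing by $u$ and letting $u\to0$, we obtain from It\^o's isometry that
\[
|\sigma(y_0)^\top p|^2\le\big|(\lambda_1\sigma(y_1)+\lambda_2\sigma(y_2))^\top p\big|^2 .
\]
This is (c).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:dyn}]
Sufficiency is Theorem \ref{thm:suff}. If (b) or (c) fails, apply Theorem \ref{thm:main} with $f\equiv1$ and $g=h=0$.

For the last claim, fix $p\in\R^d$. By (c) and the triangle inequality, $x\mapsto|\sigma(x)^\top p|$ is convex. A convex function of sublinear growth is constant. So $\sigma(x)^\top p$ and $\sigma(y)^\top p$ have the same norm, and by (c) their midpoint has at least that norm. Hence they are equal.
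\end{proof}

\section{Refinements and extensions}\label{sec:ext}

\subsection{Saddle points}
Suppose that the value exists and that the stopper has a unique best reply to an optimal control. Then that stopping time remains optimal when the controller deviates, without being adjusted. By Theorem \ref{thm:suff}, this applies under (a)--(c).

\begin{proposition}\label{prop:saddle}
Assume that $\underline v(0,x)=\overline v(0,x)$, that $(n^*,\nu^*)$ attains the infimum defining $\overline v(0,x)$, and that $\cJ(n^*,\nu^*,\cdot)$ has an a.s.\ unique maximiser $\tau^*$. Then
\[
\cJ(n^*,\nu^*,\tau)\le\cJ(n^*,\nu^*,\tau^*)\le\cJ(n,\nu,\tau^*)\qquad\text{for all }\tau\in\cT_0,\ (n,\nu)\in\cA_0 .
\]
\end{proposition}

\begin{proof}
Let $v$ be the value, and choose $\tau_k$ with $\inf_{(n,\nu)}\cJ(n,\nu,\tau_k)\to v$. By \cite[Lem.\ 3.5]{Kab}, any sequence of optional random measures on $[0,T]$ with bounded expected mass has a subsequence whose Ces\`aro means converge weakly, a.s., to an optional random measure. Let $\pi$ be such a limit for the Dirac masses at $\tau_k$. Its quantiles $\tau(a)=\inf\{s:\pi([0,s])\ge a\}$, $a\in(0,1)$, are stopping times.

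For any control, $\Pi$ has only upward jumps by Assumption \ref{ass:pay}(i), so its paths are upper semicontinuous. Also, $\sup_s|\Pi_s|$ is integrable. The portmanteau theorem and Fatou's lemma give
\[
\int_0^1\cJ(n,\nu,\tau(a))\,\ud a=\E\int_{[0,T]}\Pi_s\,\pi(\ud s)\ge v .
\]
For $(n^*,\nu^*)$ the integrand on the left is at most $v$. So $\tau(a)=\tau^*$ a.s., for a.e.\ $a$. Hence $\cJ(n,\nu,\tau^*)\ge v=\cJ(n^*,\nu^*,\tau^*)$ for every control.
\end{proof}

\subsection{Monotone games in dimension one}
The games in \cite{BD} have a convex drift and convex non-decreasing payoffs. This class is not closed under tilts, and our construction still applies to it. In particular, the next result provides the open-loop value used in \cite{BD}, when the state space is $\R$ and the data are Lipschitz.

\begin{proposition}\label{prop:mono}
Let $d=1$. If $b$ is convex, $\sigma$ is $\preceq$-convex, and $g(t,\cdot)$ and $h(t,\cdot)$ are convex and non-decreasing for every $t$, then the game has a value.
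\end{proposition}

\begin{proof}
We first prove \eqref{eq:order} for non-decreasing convex Lipschitz $\varphi$. Let $S^y$ solve $\ud S=\sigma(S)\ud W$ with $S_0=y$. In the proof of Lemma \ref{lem:order}, replace the Euler step by $\cE(y)=S_\delta^{y+\delta b(y)}$. This splitting scheme also converges in $L^2$.

By the comparison theorem, $y\mapsto\E[\varphi(S^y_\delta)]$ is non-decreasing. So is $Q\varphi$, when $\delta$ is small. Put $z_i=y_i+\delta b(y_i)$. Convexity of $b$ gives $z_0\le\lambda_1z_1+\lambda_2z_2$, so
\[
Q\varphi(y_0)\le\E\big[\varphi(S_\delta^{\lambda_1z_1+\lambda_2z_2})\big]\le\E\big[\varphi(\lambda_1\cE(y_1)+\lambda_2\cE(y_2))\big].
\]
The second inequality is Lemma \ref{lem:order} with zero drift. Thus \eqref{eq:euler} holds, and \eqref{eq:order} follows as before.

In Section \ref{sec:suff}, conditions (b) and (c) were used only through \eqref{eq:order}, with $\varphi=h(s,\cdot)$ and $\varphi=v_{k+1}$. Each operation in the recursion for $v_k$ preserves monotonicity. So all these functions are non-decreasing, and the proof of Theorem \ref{thm:suff} applies.
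\end{proof}

\subsection{Dependence on the square root of the diffusion matrix}
Let $b=0$ and $\sigma\sigma^\top=\mathrm I_d$. Suppose that $g$ and $h$ are both $K$-Lipschitz in space and that $f\equiv F\ge K(1+T)$. Fix $x$. For a $d$-dimensional $\F$-Brownian motion $B$, put
\[
\Gamma_s(B)=g(s,x+B_s)+\int_0^sh(r,x+B_r)\,\ud r,\qquad V=\sup_{\tau\in\cT_0}\E[\Gamma_\tau(B)],\qquad V_{\rm det}=\max_{s\in[0,T]}\E[\Gamma_s(B)].
\]
By the Markov property, $V$ and $V_{\rm det}$ depend neither on $B$ nor on the filtration.

\begin{proposition}\label{prop:blind}
In this setting, $V_{\rm det}\le\underline v(0,x)\le\overline v(0,x)=V$. If $d\ge2$, then for every $\eta>0$ there are $d'$ and a smooth Lipschitz $\sigma:\R^d\to\R^{d\times d'}$ with $\sigma\sigma^\top=\mathrm I_d$ for which $\underline v(0,x)\le V_{\rm det}+\eta$.
\end{proposition}

\begin{proof}
For any control, the process $R$ in \eqref{eq:SDE} is an $\F$-Brownian motion. The bound on $F$ gives $\Pi_s\ge\Gamma_s(R)$, with equality for the null control. This proves the first claim.

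Fix $\eps>0$. By the law of large numbers in $C[0,T]$, there is $k$ such that independent Brownian motions $\tilde B^1,\dots,\tilde B^k$ satisfy
\begin{equation}\label{eq:LLN}
\E\Big[\sup_s\Big|\frac1k\sum_{i}\Gamma_s(\tilde B^i)-\E[\Gamma_s(B)]\Big|\Big]\le\eps .
\end{equation}
Choose distinct points $y_1,\dots,y_k$ within distance $\eps$ of $x$. Since $d\ge2$, the processes $y_i+\tilde B^i$ never collide. So there are a ball $D$ and $\rho>0$ such that, with probability at least $1-\eps^2$, they stay in $D$ and at mutual distances larger than $\rho$ throughout $[0,T]$.

Take smooth functions $\phi_0,\dots,\phi_l$ with $\sum_j\phi_j^2=1$, such that $\phi_0=0$ on $D$ and the others have supports of diameter less than $\rho$. Let $\sigma=(\phi_0\mathrm I_d,\dots,\phi_l\mathrm I_d)$. Then $\sigma\sigma^\top=\mathrm I_d$, and $\sigma(y)\sigma(y')^\top=0$ for $y,y'\in D$ with $|y-y'|\ge\rho$.

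Each $B^i=Y^{y_i}-y_i$ is a Brownian motion. Their covariations vanish until one of the $Y^{y_i}$ leaves $D$ or two of them come within distance $\rho$. By L\'evy's theorem, up to that time the $B^i$ coincide with independent Brownian motions on an extension of the space. They therefore do so on all of $[0,T]$ with probability at least $1-\eps^2$. By the Cauchy--Schwarz inequality, \eqref{eq:LLN} holds for the $B^i$ with $C\eps$ in place of $\eps$, where $C$ does not depend on $k$ or $\sigma$.

The control that only jumps to $y_i$ at time $0$ has $\Pi_s\le\Gamma_s(B^i)+2F\eps$. Applying \eqref{eq:average} with equal weights gives $\underline v(0,x)\le V_{\rm det}+(C+2F)\eps$.
\end{proof}

\end{document}
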